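# The Minimum Noise for Data Irrecoverability: A Sharp Threshold for Sufficient Statistics of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holds $n$ records of $d$ independent binary attributes, each of entropy $h$, and publishes approximations to all $p$ marginal statistics of order at most $k$. For every fixed $k\ge2$, we determine how much noise makes the records irrecoverable. If the noise variance per record is $\sigma_\eta^2\to0$, the threshold is
$$ndh=\tfrac p2\log\min\{n,\sigma_\eta^{-2}\}.$$
Below it, *every* mechanism lets an adversary with *no side information* reconstruct all but a vanishing fraction of the dataset, up to the order and signs of the records. Above it, Gaussian noise leaves every adversary asymptotically no better off than a blind guess. As a consequence, irrecoverability with noise negligible next to the sampling error is possible exactly when $n/d^{k-1}\to\infty$.

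## 1 Introduction

Many estimators see their data only through sums over the records. Maximum likelihood for a Markov random field needs only low-order marginals, and statistical agencies publish the same marginals as contingency tables. A basic question is whether such a release gives away the records behind it.

Li and Honorio [1] call data *irrecoverable* when every adversary fails to reconstruct them with some constant probability. They show that noise of constant variance per record suffices, and that it costs a constant factor in the convergence rate. In their first example, the sufficient statistic of an Ising model is published, and the adversary seeks the dataset up to permutation. Their argument uses Fano's inequality. It leaves open how much noise is necessary, and whether the constant factor can be avoided.

The classical reconstruction attacks give the adversary most of the dataset. Following Dinur and Nissim [2], the attacks of [3, 4, 5] recover one column from $k$-way marginals when all other columns are known. They tolerate error $o(\sqrt n)$ for $n$ up to nearly $d^{k-1}$. The analyses in [6, 7] assume that all other records are known, and [7] locates the order of the critical privacy budget.

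Less is known about recovering an entire dataset. For random features, [8] proves identifiability results from the span of the features when $p\gg nd\log^2d$ and $n=O(d)$. Linear-algebraic methods recover sign vectors from an exact Gram matrix of low rank [9, 10]. For $k=2$ and constant signal-to-noise ratio, a factorization transition is conjectured in [11].

**Contributions.** We find the threshold, including its constant, for every order $k$.

- First, below the threshold, no mechanism protects the data, even if its errors are chosen adversarially (Theorem 1).
- Second, above the threshold, Gaussian perturbation discloses a vanishing fraction of each record (Theorem 2). It is therefore optimal among all mechanisms, and partial recovery is confined to a vanishing window.
- Third, we obtain the minimum noise for maximum likelihood estimation, and the sample size beyond which no noise is needed (Section 3).

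The usual count of competing datasets cannot give these results for $k\ge3$ (Section 2.4). We replace it with an entropy inequality that is propagated one attribute at a time.

Several ingredients are borrowed. The factor $\frac12\log n$ and the argument for Lemma 5 go back to coin weighing [12]. We use the concavity of the entropy of sums [13], the pinning argument of [14], and entropic sumset manipulations in the style of [15]. Sumset entropy was applied to Reed–Muller codes in [16]. All-or-nothing transitions are familiar from sparse regression [17].

## 2 Preliminaries

We first define the releases and the recovery criterion. We then state the main theorems and the technical results behind them. Logarithms are natural, and $|v|_0$ counts the nonzero entries of $v$.

### 2.1 Perturbed Data and Irrecoverability

Let $X\in\{-1,1\}^{n\times d}$ have rows $x_1,\dots,x_n$. Write $t_r(x)$ for the vector of monomials $\prod_{j\in S}x_j$ with $|S|=r$, and put
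$$t(x)=(t_1(x),\dots,t_k(x))\in\mathbb R^p,\qquad T(X)=\sum_{i=1}^n t(x_i).$$
Here $p\sim d^k/k!$. Knowing $T(X)$ is equivalent to knowing all $k$-way contingency tables.

**Definition 1 (Noise level).** A mechanism is any randomized map from $X$ to a release $R\in\mathbb R^p$. It has noise level $\sigma_\eta$ if
$$\mathbb E\|R-T(X)\|^2\le pn\sigma_\eta^2.$$
*Gaussian perturbation* is the mechanism $R=\sum_i(t(x_i)+\eta_i)$, with independent $\eta_i\sim\mathcal N(0,\sigma_\eta^2I)$.

Gaussian perturbation is an unbiased perturbation in the sense of [1]. Only the sum is published, and $\sigma_\eta=0$ is allowed.

Let $\operatorname{dist}(\hat X,X)$ be the fraction of differing entries, minimized over permutations and sign changes of the rows. Signs are included because monomials of even degree do not see them.

### 2.2 Assumptions

**Assumption 1.** The order $k\ge2$ is fixed. The entries of $X$ are independent with a fixed nondegenerate law $\nu$, which has entropy $h$ and smaller point mass $\nu_{\min}$. As $d\to\infty$, we have $n\to\infty$, $\log n=o(d)$ and $\sigma_\eta\to0$.

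A constant guess achieves distance $\nu_{\min}+o(1)$ without using the release. This gives two extremes.

**Definition 2.** The data are *recoverable* if some adversary $\mathcal A$ achieves $\operatorname{dist}(\mathcal A(R),X)\to0$ in probability. They are *completely irrecoverable* if, for every $\varepsilon>0$,
$$\inf_{\mathcal A}\ \mathbb P\big[\operatorname{dist}(\mathcal A(R),X)>\nu_{\min}-\varepsilon\big]\to1.$$

As in [1], the adversary is computationally unbounded. It knows $\nu$ and the mechanism.

### 2.3 The Irrecoverability Threshold

Define
$$\ell=\tfrac12\log\min\{n,\sigma_\eta^{-2}\},\qquad \sigma=\sqrt n\,e^{-\ell}=\max\{1,\sqrt n\,\sigma_\eta\},\qquad \rho=\frac{ndh}{p\ell}.$$

**Theorem 1 (Recovery).** Under Assumption 1, if $\limsup\rho<1$, then the data are recoverable from every mechanism of noise level $\sigma_\eta$.

**Theorem 2 (Irrecoverability).** Under Assumption 1, if $\liminf\rho>1$, then Gaussian perturbation satisfies $I(x_i;R)=o(d)$ for each $i$, and the data are completely irrecoverable.

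(All proofs are in Appendix A.)

### 2.4 Technical Results

To see the difficulty, take uniform attributes and no noise. Two independent datasets both equal $1$ on $\tau d$ given columns with probability $2^{-2\tau nd}$. On this event only about $(1-\tau)^kp$ distinct statistics remain. The expected number of datasets sharing the statistic of $X$ is therefore at least
$$\exp\big(p\ell\,[\rho(1-2\tau)-(1-\tau)^k-o(1)]\big).$$
For $k\ge3$ and small $\tau$, this is exponentially large before $\rho$ reaches $1$. We work with entropy, which ignores such rare events.

Say that $(d,\ell,\sigma)$ is at the *critical scale* if $d,\ell\to\infty$, $\sigma\ge1$ and
$$\sigma e^\ell=\Theta(\sqrt\omega),\qquad\text{where }\omega=d^{k-1}\ell.$$
The four results below assume this scale and $n=\Theta(\omega)$. All attributes are independent with law $\nu$. We write $[Y]=\lfloor Y/\sigma\rfloor$, coordinatewise. A *block* is a set of $\Theta(d)$ attributes, and different blocks are disjoint.

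**Theorem 3 (Vanishing conditional entropy).** Let $1\le r\le k$. Suppose each record has $k-r$ public blocks and a private block $z_i$ of $D$ attributes. Let $u_i\in\{-1,1\}^L$ be the tensor product of its public blocks, with $u_i=1$ if $r=k$. Let $U$ and $Z$ be the public and private data. If $nDh\le(1+o(1))L\binom Dr\ell$, then
$$H\Big(Z\ \Big|\ U,\Big[\sum_i u_i\otimes t_r(z_i)\Big]\Big)=o(d\omega).$$

The main theorems use only $r=k$. The public blocks make an induction possible.

A *feature vector* lists all monomials of degree $k-1$ that use a prescribed number of distinct attributes from each of a fixed number of blocks. In the next two lemmas, $a_1,\dots,a_n\in\{-1,1\}^q$ are independent copies of a feature vector, so $q=\Theta(d^{k-1})$.

**Lemma 4.** Fix $\varepsilon>0$. Uniformly over integer vectors $\delta$ with bounded entries and $|\delta|_0\ge\varepsilon n$,
$$\mathbb P\Big[\Big\|\sum_i\delta_ia_i\Big\|^2\le16\sigma^2q\sqrt\ell\Big]\le e^{-q\ell+o(\omega)}.$$

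**Lemma 5.** Let $\gamma_i$ be i.i.d. with a fixed finitely supported integer law, independent of the $a_i$. Then
$$H\Big(\Big[\sum_i\gamma_ia_i\Big]\ \Big|\ a_1,\dots,a_n\Big)\ge\min\{nH(\gamma_1),q\ell\}-o(\omega).$$

Small conditional entropy still allows many distant solutions. The last lemma rules them out.

**Lemma 6 (Rigidity).** Let $q=\binom d{k-1}$, and suppose $q\ell\ge(2h+\kappa)n$ for a fixed $\kappa>0$. Let a random variable $\Omega$ determine $n\times q$ matrices $A$ and $B$, where the rows of $B$ are independent copies of $t_{k-1}(x)$ with $x\sim\nu^d$. Suppose $c$ and $c'$ each have law $\nu^n$, and
$$I(c;\Omega)+I(c';\Omega)=o(n),\qquad \mathbb E\|A^\top c-B^\top c'\|^2=O(q\sigma^2).$$
Then $\mathbb E|c'-\Pi c|_0=o(n)$ for some signed permutation matrix $\Pi=\Pi(\Omega)$.

## 3 Examples

Put
$$n_*=\frac{k-1}{2\,k!\,h}\,d^{k-1}\log d.$$
Table 1 follows from Theorems 1 and 2 by solving $\rho=1$.

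| Sample size | Minimum $\sigma_\eta^2$ for irrecoverability |
|---|---|
| $n\to\infty$, $n=O(d^{k-1})$ | does not tend to $0$ |
| $d^{k-1}\ll n\le(1-\varepsilon)n_*$ | $\exp\big(-(2+o(1))\,ndh/p\big)$ |
| $(1+\varepsilon)n_*\le n\le e^{o(d)}$ | $0$ |

*Table 1: Minimum noise over all mechanisms.*

### 3.1 Maximum Likelihood Estimation for Exponential Family Distributions

The vector $t(x)$ is the sufficient statistic of a binary Markov random field of order $k$. With $\ell_1$ regularization and Gaussian perturbation, the rate proved in [1] is
$$\varepsilon_{n,\delta}=\sqrt{1+\sigma_\eta^2}\,\sqrt{\tfrac2n\log\tfrac{2p}\delta}.$$

**Corollary 1.** For data as in Assumption 1, some mechanism with $\sigma_\eta\to0$ makes the data completely irrecoverable if and only if $n/d^{k-1}\to\infty$. In that case the rate above grows only by a factor $1+o(1)$.

For sufficiency, take $\sigma_\eta^2=e^{-ndh/p}$, which gives $\rho\ge2$. Conversely, along any subsequence with $n=O(d^{k-1})$, every choice $\sigma_\eta\to0$ gives $\rho\to0$.

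### 3.2 Exact Contingency Tables

With no noise, the transition occurs at $n_*$. For uniform attributes, this is $\frac16d^2\log_2d$ records for three-way tables and $\frac1{16}d^3\log_2d$ for four-way tables. For the Ising statistic it is $\frac14d\log_2d$.

## 4 Concluding Remarks

A release of marginals discloses almost the whole dataset whenever its information capacity exceeds the entropy of the data. Otherwise Gaussian perturbation discloses almost none of any given record.

Our adversary is not efficient, and it may err on a vanishing fraction of the entries. We have not treated dependent attributes, or determined the threshold at constant $\sigma_\eta$.

## References

[1] Z. Li and J. Honorio. Regularized loss minimizers with local data perturbation: consistency and data irrecoverability. arXiv, 2018.

[2] I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

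[3] S. Kasiviswanathan, M. Rudelson, A. Smith and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*, 2010.

[4] A. De. Lower bounds in differential privacy. *TCC*, 2012.

[5] S. Kasiviswanathan, M. Rudelson and A. Smith. The power of linear reconstruction attacks. *SODA*, 2013.

[6] B. Balle, G. Cherubin and J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

[7] M. Cairney-Leeming, S. Bombari and M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

[8] L. Iurada, S. Bombari, T. Tommasi and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.

[9] R. Kueng and J. Tropp. Binary component decomposition part I: the positive-semidefinite case. *SIAM J. Math. Data Sci.*, 2021.

[10] K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.

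[11] J. Barbier, F. Camilli, J. Ko and K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.

[12] P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.

[13] V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.*, 2010.

[16] E. Abbe, C. Sandon, V. Shashkov and M. Viazovska. Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity. arXiv, 2024.

[17] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[18] B. Green and T. Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.*, 2012.

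[19] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[20] E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.

[21] J. Jendrej, K. Oleszkiewicz and J. Wojtaszczyk. On some extensions of the FKN theorem. *Theory Comput.*, 2015.

## Appendix A: Detailed Proofs

Lemma 4 is used to prove Lemmas 5 and 6, and Lemma 5 is used to prove Theorem 3. We also need three elementary facts.

**(E1)** An integer vector in $\mathbb Z^q$ with average coordinate variance $v$ has entropy at most $\frac q2\log(2\pi e(v+\frac1{12}))$. Hence $H([Y])\le q\ell+O(q)$ when the coordinates of $Y$ have variance $O(\sigma^2e^{2\ell})$. Also $H([Y]\mid Y')=O(q)$ when $\mathbb E\|Y-Y'\|^2=O(q\sigma^2)$.

**(E2)** If $G$ is a standard Gaussian vector independent of $(Y,W)$, then $I(Y;Y+\sigma G\mid W)=H([Y]\mid W)+O(q)$. The lower bound follows from (E1). For the upper bound, condition on $[Y]$ and use the capacity of the Gaussian channel.

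**(E3)** A random vector $V\in\mathbb Z^n$ with bounded entries and $\mathbb E|V|_0=o(n)$ has entropy $o(n)$.

At the critical scale, errors of size $O(d^{k-1})$ are $o(\omega)$.

### A.1 Proof of Theorem 1

The adversary outputs a sample $Y$ from the posterior of $X$ given $R$. The pair $(X,Y)$ is exchangeable, and $\mathbb E\|T(X)-T(Y)\|^2\le4p\sigma^2$. Hence, for a uniformly random set $S$ of $k$ attributes,
$$\mathbb E\,(T_S(X)-T_S(Y))^2=O(\sigma^2).\tag{1}$$

Fix $\varepsilon>0$ with $\rho\le1-2\varepsilon$ for large $d$. Let $d'\ge k$ be the least integer with
$$nd'h\le(1-\varepsilon)\tbinom{d'}k\ell.$$
Since $n/\ell\to\infty$, we have $d'\to\infty$, and the two sides are asymptotically equal. Thus $(d',\ell,\sigma)$ is at the critical scale, $n=\Theta(d'^{\,k-1}\ell)$ and $d-d'=\Theta(d)$. Moreover, $q=\binom{d'}{k-1}$ satisfies $q\ell\sim knh/(1-\varepsilon)$, as Lemma 6 requires.

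Independently of $(X,Y)$, choose a uniform set $O$ of $d'$ attributes and a uniform attribute outside $O$. Let $c$ and $c'$ be the columns of $X$ and $Y$ at this last attribute. Put $\Omega=(O,X_O,Y_O)$.

Let $T^O$ collect the degree-$k$ statistics inside $O$. By (1), (E1) and Theorem 3,
$$H(Y_O\mid X_O,O)\le H([T^O(Y)]\mid X_O,O)+H(Y_O\mid[T^O(Y)],O)=o(nd').$$
The columns of $X$ are independent, so
$$I(c;\Omega)\le\frac{I(X_{O^c};Y_O\mid X_O,O)}{d-d'}=o(n).$$
By symmetry, $I(c';\Omega)=o(n)$.

Let $A$ and $B$ have rows $t_{k-1}(x_{i,O})$ and $t_{k-1}(y_{i,O})$. Then (1) gives $\mathbb E\|A^\top c-B^\top c'\|^2=O(q\sigma^2)$. By Lemma 6, there is a signed permutation $\Pi(\Omega)$ such that $Y$ and $\Pi X$ differ in an expected $o(1)$ fraction of the entries outside $O$.

Finally, $O^c$ is a uniform set of $\Theta(d)$ attributes, and $\log n=o(d)$. Apply Hoeffding's inequality for sampling without replacement to all $2n^2$ pairs $(y_j,\pm x_i)$. With probability $1-o(1)$, every pair has the same disagreement rate on $O^c$ as on all attributes, up to $o(1)$. Therefore $\operatorname{dist}(Y,X)\to0$ in probability. ∎

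### A.2 Proof of Theorem 2

Hold the total noise $\mathcal N(0,n\sigma_\eta^2I)$ fixed. Let $R_m$ be this noise plus $\sum_{i\le m}t(x_i)$, and let $\psi(m)=I(x_1,\dots,x_m;R_m)$. The chain rule gives
$$\psi(m)-\psi(m-1)=I(x_1;R_m),$$
which is nonincreasing in $m$ by data processing.

We have $\psi(n)\le p\ell+O(p)$. This follows from (E1) and (E2) if $n\sigma_\eta^2\ge1$. Otherwise $\sigma=1$, and it follows from $\psi(n)\le H(T(X))$ and (E1).

By passing to subsequences, assume $\rho\to\rho_0\in(1,\infty]$. If $\rho_0=\infty$, then $I(x_1;R)\le\psi(n)/n=o(d)$. Otherwise we are at the critical scale. For $n'=\lfloor n/\rho\rfloor$, Theorem 3 and (E1) give $\psi(n')\ge n'dh-o(nd)=p\ell-o(nd)$. Hence
$$I(x_1;R)\le\frac{\psi(n)-\psi(n')}{n-n'}=o(d).$$

Consider the event that $x_i$ is within Hamming distance $(\nu_{\min}-\varepsilon)d$ of some row of $\mathcal A(R)$ or its negative. If $x_i$ and $R$ were independent, its probability would be at most $2ne^{-2\varepsilon^2d}$. By data processing, its actual probability is at most
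$$\frac{I(x_i;R)+\log2}{2\varepsilon^2d-\log 2n}=o(1).$$
So, with probability $1-o(1)$, it occurs for only $o(n)$ records. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 3

We use induction on $r$. For $r=1$, each private column $c$ contributes the vector $\sum_ic_iu_i$, and $nh\le(1+o(1))L\ell$. By Lemma 5, the column has entropy $o(\omega)$ given $U$ and its rounded vector. Summing over the columns proves this case.

Let $r\ge2$. Keep $\sigma$ and $\ell$ fixed, and vary the number $n$ of records and the number $j$ of private attributes. Define
$$W=\Big(U,\ \sum_iu_i\otimes t_r(z_i)+\sigma G\Big),\qquad\psi(j,n)=I(Z;W),$$
$$q_j=L\tbinom j{r-1},\qquad n_j=\frac{q_j\ell}{rh}.$$
By the chain rule,
$$I(z_1,\dots,z_m;W)=\psi(j,n)-\psi(j,n-m).\tag2$$

A new private column $c\sim\nu^n$ adds the $q_j$ statistics $M=\sum_ic_ia_i$, where $a_i=u_i\otimes t_{r-1}(z_i)$ is a feature vector. By the chain rule and (E2),
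$$\psi(j+1,n)-\psi(j,n)=H([M]\mid W)+o(\omega).\tag3$$

The following claim bounds the unused capacity of the new statistics in terms of the fraction $s$ of a record already disclosed.

**Claim 1.** Let $j=\Theta(d)$, let $m\le n$ both be $\Theta(\omega)$, and suppose $n\ge n_j$. Put $s=I(z_1,\dots,z_m;W)/(mjh)$. Then
$$H([M]\mid W)\ge q_j\ell\Big(1-\frac{r-1}r\,s\Big)-o(\omega).$$

*Proof.* Fix $\varepsilon>0$. Put $N=2^r-1$, choose a constant integer $J\ge2q_j\ell/(\varepsilon\omega)$, and let $K=(r+N)N^J$. Among the first $m$ records, choose $K$ disjoint cells of $m_1=\lfloor m/K\rfloor$ records each. Cell $0$ consists of all remaining records.

Take fresh independent columns $c^0,c^1,\ldots\sim\nu^n$, and set
$$V_g^e=\Big[\sum_{i\in\text{cell }g}c_i^ea_i\Big],\qquad M^e=\sum_{g=0}^KV_g^e,\qquad S=\sum_{e<r}2^eM^e.$$
Rounding changes each coordinate by a bounded amount, so $H(M^e\mid W)=H([M]\mid W)+o(\omega)$.

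*Step 1: $r$ columns fill the capacity.* The integer $\gamma_i=\sum_{e<r}2^ec_i^e$ determines its digits, so it has entropy $rh$. Up to bounded rounding errors, $S=[\sum_i\gamma_ia_i]$. Since $nrh\ge q_j\ell$, Lemma 5 gives
$$H(S\mid W)\ge H(S\mid U,Z)\ge q_j\ell-o(\omega).\tag4$$

*Step 2: making the cells nearly independent.* Let $\mathbf V^e=(V_1^e,\dots,V_K^e)$, and define
$$W_t=(W,\ V_0^0,\dots,V_0^{r-1},\ \mathbf V^{Kr},\dots,\mathbf V^{Kr+t-1}).$$
The sequence $(\mathbf V^e)_{e\ge0}$ is exchangeable given $W_0$. The function $f(t)=H(\mathbf V^0\mid W_t)$ is nonincreasing, and is $O(\omega)$ by (E1). Hence some bounded $t$ satisfies $f(t)-f(t+Kr)\le\varepsilon\omega/(Kr)$.

Write $H^*$ for entropy conditional on this $W_t$. The chain rule gives
$$\sum_{e<Kr}H^*(\mathbf V^e)-H^*(\mathbf V^0,\dots,\mathbf V^{Kr-1})=\sum_{e<Kr}\big(f(t)-f(t+e)\big)\le\varepsilon\omega.$$
The left side does not increase when the variables are processed separately or merged into groups.

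The array $(V_g^e)_{1\le g\le K,\,e<r}$ has the same joint law with $W_t$ as the array $(V_g^{e+r(g-1)})$, whose entries come from distinct $\mathbf V$'s. Therefore any functions $F_1,F_2,\dots$ of disjoint parts of the array satisfy
$$H^*(F_1,F_2,\dots)\ge\sum_vH^*(F_v)-\varepsilon\omega.\tag5$$

*Step 3: dilation adds little entropy.* Let $\varphi(b)$ be the entropy $H^*$ of a sum of $b$ array entries from distinct cells. By symmetry it depends only on $b$. By (5), $\varphi(b')\ge\varphi(b)-\varepsilon\omega$ whenever $b'\ge b$. By (E1), $\varphi\le q_j\ell+o(\omega)$. Thus some $b\in\{1,N,\dots,N^{J-1}\}$ satisfies
$$\varphi(Nb)\le\varphi(b)+\varepsilon\omega,\qquad\text{and hence}\qquad\varphi(2b)\le\varphi(b)+2\varepsilon\omega.$$

Choose $r+N$ disjoint groups of $b$ cells. For $e<r$, let $Y_e$ be the sum of $V_g^e$ over group $e$. Let $Y_1',\dots,Y_N'$ be the sums of $V_g^0$ over the other groups. Let $P_1,\dots,P_N$ be a list containing each $Y_e$ exactly $2^e$ times.

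By (5),
$$H^*\Big(\sum_vP_v\Big)\le H^*\Big(\sum_v(P_v+Y_v')\Big)+\varepsilon\omega.$$
The tuple $(P_v+Y_v')_v$ has entropy at most $N\varphi(2b)$. Its entropy given its sum is at least
$$H^*\Big((Y_v')_v\ \Big|\ \sum_vY_v',\ (P_v)_v\Big)\ge N\varphi(b)-\varepsilon\omega-\varphi(Nb).$$
Subtracting these two bounds yields
$$H^*\Big(\sum_{e<r}2^eY_e\Big)\le\varphi(b)+(2N+3)\varepsilon\omega.\tag6$$

*Step 4: the entropy of one cell.* Attach $L'=\lceil m_1jh/(q_j\ell)\rceil=\Theta(d)$ fresh columns to cell $1$, and regard them as a new public block. Theorem 3 for $r-1$ applies to this cell. Its rounded statistic consists of $L'$ vectors, each having the same joint law with $W_t$ as $V_1^0$. Writing $Z_1$ for the private data of the cell, we get
$$H^*(Z_1)\le L'\varphi(1)+o(d\omega).$$

The cells are independent and symmetric, so $I(Z_1;W)\le smjh/K$. Passing from $W$ to $W_t$ reveals only $O(\omega)$ further entropy. Hence $H^*(Z_1)\ge(1-s)m_1jh-o(d\omega)$, and
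$$\varphi(1)\ge(1-s)q_j\ell-o(\omega).\tag7$$

*Step 5: combining the bounds.* Since $S$ is a function of $(M^e)_{e<r}$,
$$rH(M^0\mid W)\ge H(S\mid W)+H\big((M^e)_{e<r}\mid S,W\big).$$
In the last term, condition also on $W_t$ and on all array entries not used in $Y_0,\dots,Y_{r-1}$. Then $(M^e)_e$ is equivalent to $(Y_e)_e$, and $S$ is equivalent to $\sum_e2^eY_e$. By (5) and (6), this term is at least $(r-1)\varphi(b)-(2N+4)\varepsilon\omega$.

Using (4), (7) and $\varphi(b)\ge\varphi(1)-\varepsilon\omega$, we obtain
$$rH([M]\mid W)\ge q_j\ell+(r-1)(1-s)q_j\ell-(2N+r+3)\varepsilon\omega-o(\omega).$$
Letting $\varepsilon\to0$ proves the claim. ∎

We now sum the claim over the attributes. Define the unused capacity
$$\Delta(j,n)=L\tbinom jr\ell-\psi(j,n).$$
For $j\le D$, it is at most $\Delta_{\max}=L\binom Dr\ell=O(d\omega)$.

Fix small $\varepsilon,\tau>0$. Put $j_0=\lceil\tau D\rceil$ and $n^+=\lceil(1+\varepsilon)n_D\rceil$. Let $m=\lfloor\mu\omega\rfloor$, where the constant $\mu\in(0,1)$ is small enough that $m\le n_{j_0}$. Observe that
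$$\frac{r-1}r\cdot\frac{q_j\ell}{jh}=\frac{(r-1)n_j}j\le n_{j+1}-n_j.$$

Set $\theta_j=(n_{j+1}-n_j)/m$, which lies in $[0,1]$ for large $d$. For $j_0\le j<D$ and $n_j\le n\le n^+$, equations (2), (3) and Claim 1 give
$$\Delta(j+1,n)\le(1-\theta_j)\Delta(j,n)+\theta_j\Delta(j,n-m)+\beta_d,\tag8$$
where $0\le\beta_d=o(\omega)$. The error is uniform because the claim holds along every admissible sequence $(j,n)$.

Let $\alpha=1/(\sqrt\mu\,\omega)$ and $\kappa=(e^{\alpha m}-1)/(\alpha m)\in[1,1+\sqrt\mu]$. We show by induction on $j$ that, for $0\le n\le n^+$,
$$\Delta(j,n)\le L\tbinom{j_0}r\ell+(j-j_0)\beta_d+\Delta_{\max}\,e^{\alpha(\kappa n_j-n)}.$$
This is clear for $j=j_0$. In the step to $j+1$, the case $n<n_j$ is trivial, because the last term then exceeds $\Delta_{\max}$. For $n\ge n_j$, use (8) and
$$1-\theta_j+\theta_je^{\alpha m}\le e^{\alpha\kappa(n_{j+1}-n_j)}.$$

At $(D,n^+)$, the exponent is at most $-(\varepsilon-\sqrt\mu)n_D/(\sqrt\mu\,\omega)$, and $n_D=\Theta(\omega)$. Letting $d\to\infty$, then $\mu\to0$, then $\tau\to0$, we find $\Delta(D,n^+)=o(d\omega)$.

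Since $L\binom Dr\ell\sim n_DDh$, the $n$ in the theorem is at most $n^+$ for large $d$. By (2), $nDh-\psi(D,n)$ is nondecreasing in $n$. It is therefore at most $\varepsilon n_DDh+o(d\omega)$. By (E2), it differs by $O(d^k)$ from the entropy in the theorem. Letting $\varepsilon\to0$ completes the proof. ∎

### A.4 Proof of Lemma 4

Write $\chi(\theta)=e^{2\pi i\theta}$, and let $\|\theta\|_{\mathbb T}$ be the distance from $\theta$ to the nearest integer. Let $\lambda\sim\mathcal N(0,\sigma^{-2}I_q)$ and $\phi(\lambda)=\mathbb E_a\chi(\langle\lambda,a\rangle)$.

Since $\mathbb E_\lambda\chi(\langle\lambda,y\rangle)=e^{-2\pi^2\|y\|^2/\sigma^2}$, the probability in the lemma is at most
$$e^{O(q\sqrt\ell)}\ \mathbb E_\lambda\prod_i|\phi(\delta_i\lambda)|.$$
Choose a constant $b>0$ with $b^{\varepsilon n}\le e^{-q\ell}$. The entries of $\delta$ take boundedly many values. It therefore suffices to show, for each fixed nonzero integer $w$, that
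$$\mathbb P_\lambda\big[|\phi(w\lambda)|\ge b\big]\le e^{-q\ell+o(\omega)}.\tag9$$

Suppose $|\phi(w\lambda)|\ge b$, and fix $\varepsilon'>0$. Cut each block into a large constant number of nearly equal parts. All but an $\varepsilon'$ fraction of the monomials use $k-1$ different parts.

The coefficients of $\lambda$ belonging to one such choice of parts define a $(k-1)$-linear form $\Lambda$. Applying Cauchy–Schwarz once in each of these parts cancels all other monomials, and gives
$$\mathbb E\,\chi\big(w\Lambda(y^1,\dots,y^{k-1})\big)\ge b^{2^{k-1}}.$$
Here the entries of the $y$'s are independent differences of two $\nu$-variables. Each such entry $y$ satisfies $0\le\mathbb E\chi(y\theta)\le\exp(-b_\nu\|2\theta\|_{\mathbb T}^2)$ for a constant $b_\nu>0$.

We remove the arguments of $\Lambda$ one at a time. Suppose $\mathbb E\chi(\zeta\Lambda)\ge b'$, where $\zeta$ is an independent random integer. Write $\Lambda=\sum_jy_j^1\Lambda_j$. Averaging over $y^1$ shows that
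$$\sum_j\|2\zeta\Lambda_j\|_{\mathbb T}^2=O(1)$$
with probability at least $b'/2$. Condition on this event and apply Markov's inequality twice. For all but an $\varepsilon'$ fraction of the indices $j$, we get
$$\mathbb P\big[\|2\zeta\Lambda_j\|_{\mathbb T}\le C/\sqrt d\,\big]\ge b'/4.$$

Let $\zeta'$ be the difference of two independent uniform elements of $\{1,\dots,\lfloor\sqrt d/(10C)\rfloor\}$. Then $\mathbb E\chi(\zeta'\theta)$ is always nonnegative, and is at least $1/2$ when $\|\theta\|_{\mathbb T}\le C/\sqrt d$. Hence $\mathbb E\chi(2\zeta\zeta'\Lambda_j)\ge b'/8$, and the step can be repeated on $\Lambda_j$.

After $k-1$ steps, all but a $k\varepsilon'$ fraction of the coordinates $\lambda_S$ of $\lambda$ satisfy
$$\mathbb P\big[\|2^{k-1}w\,\zeta_1\cdots\zeta_{k-2}\,\lambda_S\|_{\mathbb T}\le C/\sqrt d\,\big]\ge b''$$
for a constant $b''>0$. The $\zeta_v$ are independent, have size $O(\sqrt d)$, and have point masses $O(1/\sqrt d)$.

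We use Vinogradov's lemma [18, Lemma 3.2] in the following form. Suppose $\|m\theta\|_{\mathbb T}\le\tau$ for at least $\beta Q$ integers $1\le m\le Q$, where $\beta<1/2$ and $\tau\le\beta/4$. Then $\|g\theta\|_{\mathbb T}=O_\beta(\tau/Q)$ for some positive integer $g=O_\beta(1)$. By taking a common multiple, we may let $g$ depend only on $\beta$.

With constant probability over the other multipliers, the event above has constant conditional probability over $\zeta_1$. Vinogradov's lemma then replaces $\zeta_1$ by a fixed integer and shrinks the radius by a factor of order $\sqrt d$. Repeating this for each multiplier gives
$$\|g\lambda_S\|_{\mathbb T}=O(d^{-(k-1)/2})$$
for a fixed positive integer $g$.

The coordinates of $\lambda$ are independent, and their densities modulo $1$ are at most $2\sigma$. Each satisfies the last bound with probability $O(\sigma d^{-(k-1)/2})=O(\sqrt\ell\,e^{-\ell})$. The left side of (9) is thus at most
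$$2^q\big(C\sqrt\ell\,e^{-\ell}\big)^{(1-k\varepsilon')q}.$$
Since $\varepsilon'$ is arbitrary, (9) follows. ∎

### A.5 Proof of Lemma 5

Let $Y=\sum_i\gamma_ia_i$ and $Y'=\sum_i\gamma_i'a_i$, where $\gamma'$ is an independent copy of $\gamma$. By Jensen's inequality,
$$H([Y]\mid a)=-\mathbb E\log\mathbb P\big[[Y']=[Y]\mid a,\gamma\big]\ge-\mathbb E\log\mathbb P\big[[Y']=[Y]\mid\gamma\big].$$

The Hamming ball of radius $\varepsilon n$ around $\gamma$ has probability at most $\mathbb P(\gamma)e^{\varepsilon'n}$, where $\varepsilon'\to0$ as $\varepsilon\to0$. Outside this ball, Lemma 4 applies to $\gamma-\gamma'$. Hence
$$\mathbb P\big[[Y']=[Y]\mid\gamma\big]\le\mathbb P(\gamma)e^{\varepsilon'n}+e^{-q\ell+o(\omega)}.$$
Since $-\log\mathbb P(\gamma)=nH(\gamma_1)+o(n)$ in $L^1$, the lemma follows. ∎

### A.6 Proof of Lemma 6

Marton's inequality [19] states that any law $P$ on $\{-1,1\}^n$ can be coupled with $\nu^n$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(P\|\nu^n)/2}$. Applying it conditionally on $\Omega$ gives $x\sim\nu^n$, independent of $\Omega$, with $\mathbb E|x-c|_0=o(n)$.

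Fix a small $\beta>0$. Independently of $\Omega$, draw $x^1\sim\nu^n$, and obtain $x^2$ by resampling each coordinate with probability $\beta$. Independently for $v=1,2$, draw $(c^v,c'^v)$ from the law of $(c,c')$ given $\Omega$ and $x=x^v$. Put
$$\xi=x^1-x^2,\qquad\delta=c^1-c^2,\qquad\delta'=c'^1-c'^2.$$

*Step 1: $\xi$ nearly determines $\delta'$.* Let $z=(\xi,\delta)$. Take a second copy of the construction, conditionally independent given $(\Omega,z)$, and mark it with tildes. Let $\mathcal T$ be a typical set for $\nu^n$, whose elements have probability $e^{-nh+o(n)}$. The following hold with probability $1-o(1)$.

1. All of $c'^1,c'^2,\tilde c'^1,\tilde c'^2$ lie in $\mathcal T$.
2. $\|B^\top(\delta'-\tilde\delta')\|^2\le16\sigma^2q\sqrt\ell$. This follows from Markov's inequality, because the terms $A^\top\delta$ cancel.
3. $\mathbb P(z\mid\Omega)\ge e^{-\kappa n/3}$. Indeed, with high probability $|\xi|_0,|\delta|_0\le2\beta n$, which leaves at most $e^{\kappa n/4}$ values of $z$ when $\beta$ is small.
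4. $\mathbb P(c'^1\mid\Omega)$ and $\mathbb P(\tilde c'^1\mid\Omega)$ are at most $e^{-nh+\kappa n/6}$. Indeed, $\log(\mathbb P(c'\mid\Omega)/\nu^n(c'))$ has mean $o(n)$, and its negative part has mean at most $1$.

Fix $\varepsilon>0$. By Lemma 4, the expected number of quadruples in $\mathcal T^4$ that satisfy item 2 and $|\delta'-\tilde\delta'|_0\ge\varepsilon n$ is at most
$$e^{4nh-q\ell+o(n)}\le e^{2nh-\kappa n+o(n)}.$$
Given $\Omega$, the probability that $(c'^1,\tilde c'^1)=(y,\tilde y)$ and items 3 and 4 hold is at most
$$\sum_z\frac{\mathbb P(z,y\mid\Omega)\,\mathbb P(z,\tilde y\mid\Omega)}{\mathbb P(z\mid\Omega)}\le e^{-2nh+2\kappa n/3},$$
where the sum runs over the $z$ allowed by item 3. The product of the two bounds tends to $0$.

Hence $\mathbb E|\delta'-\tilde\delta'|_0=o(n)$. By conditional independence and (E3), $H(\delta'\mid\Omega,z)=o(n)$. Since also $\mathbb E|\delta-\xi|_0=o(n)$, we obtain
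$$H(\delta'\mid\Omega,\xi)=o(n).\tag{10}$$

*Step 2: $\delta'$ is as sparse as $\xi$.* Consider an exchangeable pair of signs with marginals $\nu$ and disagreement probability $b$. Let $\Phi(b)$ be the entropy of the first sign given their difference. Then
$$\Phi'(b)=\tfrac12\log(u(1-u))\le-\log2,\qquad\text{where }u=\frac{\nu(1)-b/2}{1-b}.$$

Put $b=\mathbb E|\xi|_0/n$ and $b'=\mathbb E|\delta'|_0/n$. A uniformly chosen coordinate of $(c'^1,c'^2)$ is such a pair, with parameter $b'$. Subadditivity, (10) and data processing give
$$n\Phi(b')\ge H(c'^1\mid\delta',\Omega)\ge H(c'^1\mid\Omega)-I(x^1;\xi)-o(n)=n\Phi(b)-o(n).$$
Thus $b'\le b+o(1)$.

*Step 3: each coordinate of $c'$ copies a coordinate of $x$.* Expand $F_j(x)=\mathbb E[c_j'\mid\Omega,x]$ in the orthonormal Fourier basis of $\nu^n$. Let $w_0$ and $w_1$ be its squared weights at degrees $0$ and $1$, averaged over $j$ and $\Omega$. Then
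$$w:=1-w_0-w_1=\frac1n\sum_j\mathbb E\big(c_j'-F_j^{\le1}(x)\big)^2.$$

Let $\bar\nu$ be the mean of $\nu$. Since $\sum_jI(c_j';\Omega)=o(n)$, Pinsker's inequality gives $w_0=\bar\nu^2+o(1)$. Resampling multiplies degree $i$ by $(1-\beta)^i$, so
$$1-2b'\le1-\beta(1-w_0)-\beta(1-\beta)w,\qquad 1-2b=1-\beta(1-\bar\nu^2).$$
Step 2 therefore forces $w=o(1)$.

The Friedgut–Kalai–Naor theorem [20], in its biased form [21], states the following. A sign-valued function within squared $L^2(\nu^n)$ distance $\epsilon$ of an affine function agrees with a constant or with some $\pm x_i$, except with probability $O_\nu(\sqrt\epsilon)$.

Apply it to the sign of $F_j^{\le1}$. This sign is at least as close to $F_j^{\le1}$ as $c_j'$ is, and it differs from $c_j'$ only when $|c_j'-F_j^{\le1}|\ge1$. Hence, up to $o(n)$ expected errors, $c'$ equals a vector of constants and signed coordinates of $x$, chosen as a function of $\Omega$.

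If this vector uses $n_\Omega$ distinct coordinates of $x$, then (E3) gives
$$nh-o(n)\le H(c'\mid\Omega)\le h\,\mathbb En_\Omega+o(n).$$
So changing $o(n)$ of the choices, in expectation, turns them into a signed permutation $\Pi(\Omega)$. Since $\mathbb E|x-c|_0=o(n)$, we conclude that $\mathbb E|c'-\Pi c|_0=o(n)$. ∎
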